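\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\Cs}{\mathcal{C}_{\rm S}}
\newcommand{\Cb}{\mathcal{C}_{\rm B}}
\newcommand{\Ci}{\mathcal{C}_{\rm I}}
\newcommand{\Cu}{\mathcal{C}_{\rm U}}
\newcommand{\Cv}{\mathcal{C}_{\rm V}}
\newcommand{\Cd}{\mathcal{C}_{\rm D}}
\newcommand{\bc}{\boldsymbol{c}}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{\LARGE\bf Limits of Disturbance-Robust Backup Control Barrier Functions: Braided Constraints Can Force Exponential Tubes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Disturbance-robust backup control barrier functions certify a state by placing a tube around its backup trajectory. With disturbances of size $\xi$, the Gronwall tube fits in a narrow safe set only for a time of order $\log(1/\xi)$. We show that this order can be the best possible over all backup laws and all uniform tube radii, even for a double integrator. For a vehicle with unit forward speed and bounded lateral acceleration, we construct periodic roads with any number $N\ge3$ of lanes. One feedback law keeps all lanes safe indefinitely under small disturbances. Yet for every locally Lipschitz state feedback of any gain, every horizon, and every tube radius valid uniformly on the safe set, at most two lanes are certified beyond distance $O(\log(1/\xi))$ from the backup set. The Gronwall tube attains this order on all lanes. The cause is the braiding of the lanes. For state-dependent convex tubes we prove a second limit: in planar motion among three suitably braided obstacles, certifying a loop around two of them requires a closed-loop Lipschitz constant that is exponential in the time needed to reach the backup set.
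\end{abstract}

\section{Introduction}

Safety filters built from \textit{control barrier functions (CBFs)} \cite{ames} need a set in which safety can be maintained with the available inputs. The \textit{backup set method} \cite{gurriet} obtains one by simulating a backup law until it reaches a known invariant set. Van Wijk, Coogan, Molnar, Majji, and Hobbs \cite{dr} extended the method to bounded disturbances by surrounding the simulated trajectory with balls of precomputed radius. They observed that, with the Gronwall radius, the certified set eventually shrinks as the horizon grows, and they suggested contraction and problem-specific bounds as remedies. This paper asks how much any such remedy can achieve when the backup law may also be redesigned.

Each ingredient of the method has more refined versions. Tubes have been obtained from logarithmic norms \cite{ue}, contraction \cite{rdsm}, trajectory-dependent estimates \cite{adaptive}, and interval reachability \cite{abate}. In the undisturbed setting, backup laws have been adapted \cite{general}, optimized \cite{sos}, and combined \cite{safespace}. These works give sufficient conditions. Existing negative results concern the existence of a safe controller or a CBF \cite{limits,desa}, or the number of samples needed to approximate a reachable set \cite{sampling}. We know of no earlier exponential lower bound on tube growth that holds for all backup laws on a plant with no exponential instability.

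Our tool comes from fluid mixing. Three rods that move in a suitable braid stretch material curves exponentially \cite{bas}, and trajectories of the flow can play the role of the rods \cite{ghost}. The rate is bounded through the Burau representation \cite{burau}, and solutions of second-order equations are known to form positive braids \cite{gvv}. Lemma~\ref{lem:stretch} below is a quantitative form of these classical facts. Stretching alone does not give a bound that is uniform over controllers, because high-gain feedback might prevent a small disturbance from moving the state between the trajectories that separate. Lemma~\ref{lem:ratchet} closes this gap for the double integrator.

The main contribution is Theorem~\ref{thm:main}. On a braided road, no backup law, uniform radius, or horizon certifies three lanes beyond a distance of order $\log(1/\xi)$, although all lanes are robustly safe at every distance. The method of \cite{dr} attains this order, so on these roads its range can be improved by at most a constant factor. Theorem~\ref{thm:convex} gives a gain-dependent limit for all convex tubes, including state-dependent ones. The results concern three-dimensional systems with one unit-speed coordinate, backup laws without internal state, and the disturbance class of \cite{dr}, which has no rate bound. Two explicit examples follow the theorems.

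\section{Preliminaries}

\subsection{Backup Flows and Tubes}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u+d,\qquad u\in\mathcal U,
\end{equation}
with $x=(s,z)\in\R^3$ and $z=(y,v)$, whose first equation is $\dot s=1+d_s$. A disturbance is \textit{admissible} if it is piecewise continuous and $\norm{d}\le\xi$, where $0<\xi<1$ and norms are Euclidean. Our lower bounds use only disturbances with $d_s=0$, so $s$ may be read as either distance or time.

A \textit{backup law} is any locally Lipschitz map $u_{\rm b}:\R^3\to\mathcal U$ whose closed-loop solutions exist for all positive time. Write $f_{\rm cl}=f+gu_{\rm b}$. Let $\phi(\tau,x)$ be the nominal flow, with $d=0$, and let $\mathcal R(\tau,x)$ be the set of states reached at time $\tau$ under admissible disturbances. When a starting plane $s=s_0$ is fixed, $\psi_\tau(z)$ denotes the $z$-component of $\phi(\tau,(s_0,z))$.

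The safe set is $\Cs=\{h\ge0\}$ and the backup set is $\Cb=\{h_{\rm b}\ge0\}\subseteq\Cs$, where $h,h_{\rm b}$ have Lipschitz constants $L_h,L_{h_{\rm b}}$. In all our constructions $\Cb$ is robustly invariant, as \cite{dr} requires. Given a horizon $T$, call $\delta$ a \textit{uniform bound} if
\begin{equation}\label{eq:uniform}
\norm{x'-\phi(\tau,x)}\le\delta(\tau)
\end{equation}
for all $x\in\Cs$, $\tau\in[0,T]$, and $x'\in\mathcal R(\tau,x)$. This is the hypothesis of \cite[Lemma~1]{dr}. If $f_{\rm cl}$ is $L$-Lipschitz, one choice is the Gronwall bound $\delta(\tau)=\xi(e^{L\tau}-1)/L$. With the least tightening allowed in \cite{dr}, the certified set is
\begin{equation*}
\Ci=\left\{x\;\middle|\;
\begin{array}{l}
h(\phi(\tau,x))\ge L_h\delta(\tau)\ \ \forall\tau\in[0,T],\\
h_{\rm b}(\phi(T,x))\ge L_{h_{\rm b}}\delta(T)
\end{array}\right\}.
\end{equation*}

More generally, sets $E(\tau,x)$ \textit{certify} $x$ if $E(\tau,x)\subseteq\Cs$ for all $\tau\in[0,T]$ and $E(T,x)\subseteq\Cb$. Denote the set of certified states by
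\begin{itemize}
\item $\Cu$, when $E$ is the closed ball of radius $\delta(\tau)$ about $\phi(\tau,x)$;
\item $\Cv$, when $E$ is the convex hull of $\mathcal R(\tau,x)$;
\item $\Cd$, when $E=\mathcal R(\tau,x)$.
\end{itemize}
Then $\Ci\subseteq\Cu\subseteq\Cv\subseteq\Cd$. Every method that encloses $\mathcal R(\tau,x)$ in one convex set, such as an ellipsoid, box, or zonotope, certifies a subset of $\Cv$.

\subsection{Braids of Three Curves}

A \textit{braid} consists of three $C^1$ curves $[0,\Theta]\to\R^2$ that never collide. We require their $y$-coordinates to be distinct except at finitely many interior times, at each of which exactly two of them meet and exchange order. Rank the points by increasing $y$, and let
\begin{equation*}
S_1=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad
S_2=\begin{pmatrix}1&-1\\0&1\end{pmatrix}.
\end{equation*}
An exchange of ranks $i$ and $i+1$ is assigned $S_i$ if the point whose rank rises has the larger $v$, and $S_i^{-1}$ otherwise. The \textit{matrix} of the braid is the product of these, with later crossings on the left.

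A matrix $B\in{\rm SL}_2(\mathbb Z)$ is \textit{hyperbolic} if $|{\rm tr}\,B|>2$. Its spectral radius $\lambda_B$ then exceeds one, and it has an eigenvector $b=(b_1,b_2)$ with eigenvalue $\pm\lambda_B^{-1}$. This eigenvalue is not an integer, so $b_1\ne0$. Set
\begin{equation*}
\kappa_B=2|b_1|/(|b_1|+|b_2|)>0.
\end{equation*}

Given three points with distinct $y$-coordinates, draw a ray from each in the direction $v\to-\infty$, and number the rays by rank. For a loop $\Gamma$ that avoids the points, record the letter $\rho_i$ whenever it crosses ray $i$. Read the resulting word in the group
\begin{equation*}
W=\langle\rho_1,\rho_2,\rho_3\mid \rho_1^2=\rho_2^2=\rho_3^2=(\rho_1\rho_2\rho_3)^2=1\rangle .
\end{equation*}
Crossings are counted after a small perturbation into general position. The conjugacy class of the word depends only on the free homotopy class of $\Gamma$ in the punctured plane. The \textit{weight} $w(\Gamma)$ is the least number of letters in a word of this class. The loop is \textit{standard} if the class is that of $\rho_1\rho_2$.

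\section{Limits on Disturbance Robustness}

We first quantify how a hyperbolic braid stretches a loop.

\begin{lemma}\label{lem:stretch}
Suppose that a braid on $[0,\Theta]$ has matrix $B^n$, with $B$ hyperbolic. Let $\Gamma_t$ be a continuous family of loops that avoids the three points at each time $t$. If $\Gamma_0$ is standard, then $w(\Gamma_\Theta)\ge\kappa_B\lambda_B^n$.
\end{lemma}
\begin{proof}
We use Fox's coloring argument. View the braid from $v=+\infty$. The fundamental group of its complement in $[0,\Theta]\times\R^2$ has the Wirtinger presentation \cite{fox}, with one generator for each arc of the diagram. At each crossing, the generators of the two lower arcs are conjugate by that of the upper arc. On the two end planes, the generators are the ones recorded by the rays.

Label each arc with a real number $a$, and send its generator to the reflection $\zeta\mapsto2a-\zeta$ of $\R$. This defines a homomorphism if $a_{\rm new}=2a_{\rm upper}-a_{\rm old}$ at each crossing. Any initial labels extend uniquely by this rule. Ordered by rank, the labels change at a crossing of type $S_i$ by
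\begin{equation*}
(a_i,a_{i+1})\mapsto(2a_i-a_{i+1},\,a_i),
\end{equation*}
and by the inverse map at a crossing of type $S_i^{-1}$. Hence the vector $(a_2-a_1,a_3-a_2)$ is multiplied by $S_i^{\pm1}$. Choose the initial labels so that this vector is $b$. The final labels then differ pairwise by at most $\lambda_B^{-n}(|b_1|+|b_2|)$.

A product of three reflections of $\R$ is a reflection, so on each end plane the homomorphism factors through $W$. The image of $\Gamma_0$ is a translation of length $2|b_1|$. The same holds for $\Gamma_\Theta$, because the two loops are freely homotopic in the complement. This translation is, up to conjugacy, a product of $w(\Gamma_\Theta)/2$ pairs of final reflections. Each pair translates by twice a difference of final labels. Therefore $2|b_1|\le w(\Gamma_\Theta)\lambda_B^{-n}(|b_1|+|b_2|)$.
\end{proof}

Now consider the double integrator of \cite{dr}, moving forward at unit speed:
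\begin{equation}\label{eq:di}
\dot x=(1,\,v,\,u)+d,\qquad u\in[-1,1].
\end{equation}
Over a short time $\theta$, the disturbance can move $y$ by $\xi\theta$, while the input can move it by only $\theta^2/2$. The next lemma uses this to pass between nominal trajectories at a rate that no feedback can reduce.

\begin{lemma}\label{lem:ratchet}
Consider \eqref{eq:di} with any backup law and uniform bound $\delta$, and suppose that the plane $s=s_0$ lies in $\Cs$. Let $\theta=\xi/2$ and $\ell(z)=y+\theta v$. For each $q\in\R^2$ there is a continuous path $G_\mu(q)$, $\mu\in[0,1]$, with $G_0(q)=q$ and
\begin{gather}
\ell(G_\mu(q))\ge\ell(q)+(2\mu-1)\theta^2,\label{eq:advance}\\
\norm{\psi_\tau(G_\mu(q))-\psi_\tau(q)}\le\delta(\tau),\quad\tau\in[\theta,T].\label{eq:small}
\end{gather}
\end{lemma}
\begin{proof}
Start from $(s_0,q)$. Apply $d=(0,\mu\xi,0)$ on $[0,\theta]$ and $d=0$ afterwards, and let $z_\mu$ be the value of $z$ at time $\theta$. Since $u$ is bounded, solutions exist in both time directions, and $\psi_\theta$ is a homeomorphism of $\R^2$. Set $G_\mu(q)=\psi_\theta^{-1}(z_\mu)$.

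After time $\theta$, the nominal trajectory from $G_\mu(q)$ coincides with the disturbed trajectory from $q$. This gives \eqref{eq:small}. Integrating along these two trajectories shows that the $y$-coordinate of $z_\mu$ is within $\theta^2/2$ of $\ell(G_\mu(q))$ and within $\theta^2/2$ of $\ell(q)+\mu\xi\theta$. As $\xi\theta=2\theta^2$, this gives \eqref{eq:advance}.
\end{proof}

Three braided trajectories therefore force the tube to grow exponentially, until its radius is comparable to their spacing.

\begin{theorem}\label{thm:tube}
In the setting of Lemma~\ref{lem:ratchet}, let $1\le\Theta\le T$. Suppose that three nominal trajectories from the plane $s=s_0$ satisfy $\norm z\le R_0$ on $[0,\Theta]$ and form a braid with matrix $B^n$, with $B$ hyperbolic. Suppose also that their $y$-coordinates are at least $\nu$ apart at times $0$ and $\Theta$. If $\xi\le\nu/(R_0+1)$, then
\begin{equation}\label{eq:lower}
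\delta(\Theta)\ge\min\left\{\frac\nu2,\;
\frac{\nu\,\xi^2\,(\kappa_B\lambda_B^n-6)}{128(R_0+1)(1+\Theta)^3}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
Let $p_1,p_2,p_3$ be the initial points in order of rank. Write $\delta=\delta(\Theta)$, which is positive because $G_1(q)\ne q$ and $\psi_\Theta$ is injective. Assume $\delta<\nu/2$. We build a standard loop whose image under $\psi_\Theta$ has small weight.

\textit{Step 1: a distant circle.} Let $O$ be the circle $\norm z=R$, where $R=(R_0+1)(1+\Theta)^3$. For $z\in O$ and $t\le\Theta$, variation of constants gives
\begin{equation}\label{eq:far}
\norm{\psi_t(z)}\ge\frac{R}{1+\Theta}-\Theta-\frac{\Theta^2}{2}>R_0.
\end{equation}

\textit{Step 2: a path to the circle.} Set $q_0=p_3$ and $q_{i+1}=G_1(q_i)$. Concatenate the paths $G_\mu(q_i)$ for $0\le i<M$, where
\begin{equation*}
M=\lceil3R/\theta^2\rceil\le16R/\xi^2 .
\end{equation*}
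Since $|\ell(z)|\le\frac32\norm z$, inequality \eqref{eq:advance} gives $\ell(q_M)\ge\frac32R$. Hence the path reaches $O$. It also stays in the half-plane $H=\{\ell\ge\ell(p_3)-\theta^2\}$.

For $j=1,2$ we have
\begin{equation*}
\ell(p_j)\le\ell(p_3)-\nu+\xi R_0<\ell(p_3)-\theta^2 .
\end{equation*}
As $\ell$ decreases along the rays, $H$ misses rays 1 and 2, including their endpoints. It also misses the lower arc of $O$ between these rays, because both coordinates on that arc are at most those of $p_2$.

\textit{Step 3: the loop.} Choose a circle $O'$ about $p_3$, inside $O$, so small that $O'$ and $\psi_\Theta(O')$ both have diameter less than $\nu$. Stop the path when it first meets $O$, and let $\gamma$ be the part after its last visit to $O'$. Let $\Gamma_0$ follow $\gamma$, go once around $O$, return along $\gamma$, and go once around $O'$. This loop avoids $p_1,p_2,p_3$. It crosses rays 1 and 2 once each, consecutively. It crosses ray 3 an even number of times: once on each circle, and equally often on the two copies of $\gamma$. Thus $\Gamma_0$ is standard.

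By uniqueness of solutions, the loops $\Gamma_t=\psi_t(\Gamma_0)$ avoid the three trajectories. Lemma~\ref{lem:stretch} gives $w(\Gamma_\Theta)\ge\kappa_B\lambda_B^n$.

\textit{Step 4: counting letters.} At time $\Theta$, a path of diameter less than $\nu$ meets at most one ray. Since $\rho_i^2=1$, it contributes at most one letter. This applies to $\psi_\Theta(O')$.

By \eqref{eq:small}, $\psi_\Theta(\gamma)$ consists of at most $M$ consecutive pieces of diameter at most $2\delta$. Group them in runs of $k=\lceil\nu/(2\delta)\rceil-1\ge\nu/(4\delta)$. Each run has diameter at most $2k\delta<\nu$. So each copy of $\psi_\Theta(\gamma)$ contributes at most $4M\delta/\nu+1$ letters.

By \eqref{eq:far}, $\psi_\Theta(O)$ is a closed path in $\{\norm z>R_0\}$. It is homotopic there, with its base point fixed, to an iterate of a round circle. Its word is thus a power of a cyclic permutation of $\rho_1\rho_2\rho_3$, and it reduces to at most three letters in $W$. Altogether,
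\begin{equation*}
\kappa_B\lambda_B^n\le \frac{8M\delta}{\nu}+6\le\frac{128R\,\delta}{\nu\xi^2}+6 ,
\end{equation*}
which proves \eqref{eq:lower}.
\end{proof}

We next describe position constraints that force every successful backup law to produce such a braid.

\begin{assumption}\label{as:road}
The \textit{lanes} $c_1,\dots,c_N:\R\to\R$ are smooth and $P$-periodic, with $P\ge1$ and $|c_j''|\le\frac12$. Their graphs meet only transversally, no three pass through one point, and the values $c_j(0)$ are distinct.
\end{assumption}

In the $(s,y)$-plane, let $\mathcal G$ be the union of these graphs, the cross streets $s\in P\mathbb Z$, and the half-plane $s\ge0$. The \textit{road} of width parameter $r$ is defined by
\begin{equation*}
h(x)=r-{\rm dist}((s,y),\mathcal G),\qquad h_{\rm b}(x)=s .
\end{equation*}
The proofs also allow $h$ to be any 1-Lipschitz function of $(s,y)$ within $r/4$ of this one, so $h$ may be taken smooth. We call $-s$ the \textit{depth} of a state.

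Let $\bc_j=(c_j,c_j')$. By transversality, these curves never collide. Let $2\nu$ be the least gap between the values $c_j(0)$. Fix $\eta\le\min\{\nu/2,1/10\}$ so small that:
\begin{enumerate}
\item the curves $\bc_j$ stay more than $4\eta$ apart;
\item curves $(y,y')$ that stay within $\eta$ of three distinct $\bc_j$ on $[-nP,0]$ have the same sequence of crossings as those lanes.
\end{enumerate}
The second condition can be met uniformly in $n$. Indeed, the lanes are periodic, a $C^1$-small perturbation preserves each transversal crossing, and it creates no others. A state is \textit{on lane $j$} if $\norm{z-\bc_j(s)}\le\eta$.

\begin{lemma}\label{lem:lane}
For all sufficiently small $r$, the following holds for every input. If a solution of \eqref{eq:di} with $d=0$ stays in $\Cs$ for $s\in[s_0,0]$, where $s_0\le-P$, then it stays on one lane throughout this interval.
\end{lemma}
\begin{proof}
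By the first condition on $\eta$, it suffices to treat windows of length $P$. Suppose that the claim fails for a sequence of windows and solutions with $r\to0$. Shift by whole periods and pass to a subsequence, so that the windows converge. Away from $P\mathbb Z$, the functions $y(s)$ approach the union of the lanes and are therefore bounded. Since $|y''|\le1$, a further subsequence converges in $C^1$. The graph of the limit $Y$ lies in the union of the lanes.

The sets $\{s:(Y,Y')(s)=\bc_j(s)\}$ are closed and disjoint. They cover every $s$ at which no lanes cross, because $Y$ agrees with a single lane near such a point. Being closed, they cover the whole window. By connectedness, one of them is the whole window. This contradicts the choice of the sequence.
\end{proof}

We can now state the main result. Define the lane cores
\begin{equation*}
\mathcal K_j(D)=\{x:-D\le s\le0,\ \norm{z-\bc_j(s)}\le\eta_0\}
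\end{equation*}
and their union $\mathcal K(D)$.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:di} on a road satisfying Assumption~\ref{as:road}, with $N\ge3$. Suppose that every three of the curves $\bc_j$ have a hyperbolic matrix over $[0,P]$, and let $\lambda$ be the least of the spectral radii. For each sufficiently small $r$ there are constants $\eta_0,\xi_0,c,C>0$ such that the following hold for $\xi\le\xi_0$.
\begin{enumerate}
\item[(a)] One Lipschitz backup law, independent of $\xi$ and $T$, gives $\Cd\supseteq\mathcal K(T/2)$ for every $T$.
\item[(b)] This law, the Gronwall bound, and a suitable $T$ give $\Ci\supseteq\mathcal K(c\log(1/\xi))$.
\item[(c)] For every backup law, horizon, and uniform bound, the states of $\Cu$ with depth at least
\begin{equation*}
D(\xi)=\frac{P}{\log\lambda}\Big(2\log\frac1\xi+3\log\log\frac1\xi\Big)+C
\end{equation*}
lie on at most two lanes.
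\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $e_j=z-\bc_j(s)$. Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Define
\begin{equation*}
u_{\rm b}(x)=\sum_j\chi(\norm{e_j}/\eta)\big(c_j''(s)-e_{j,1}-2e_{j,2}\big).
\end{equation*}
The terms have disjoint supports, so $|u_{\rm b}|\le\frac12+2\sqrt5\,\eta\le1$. The law is globally Lipschitz by periodicity. While $\norm{e_j}\le\eta$,
\begin{equation}\label{eq:error}
\dot e_j=\begin{pmatrix}0&1\\-1&-2\end{pmatrix}e_j+d_z-\bc_j'(s)d_s .
\end{equation}
The matrix is Hurwitz, so $\norm{e_j(\tau)}\le C_1(\norm{e_j(0)}+\xi)$ for some $C_1\ge1$. Choose $\eta_0$ and $\xi_0\le\frac12$ with $C_1(\eta_0+\xi_0)<\min\{\eta,r/4\}$. Every disturbed trajectory from a core then stays on its lane, with $h\ge r/2$ and $\dot s\ge\frac12$. This proves (a).

(b) Let $L$ be a Lipschitz constant of $f_{\rm cl}$, and set $T=L^{-1}\log(1+Lr/(2\xi))$. The Gronwall bound is at most $r/2$ on $[0,T]$. Hence $\Ci\supseteq\mathcal K(T-r/2)$.

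(c) The part of the road with $s\le0$ meets each disc of radius $\nu/2$ in area $O(r)$, uniformly over discs. So for small $r$, the road contains no disc of radius $\nu/2$ centered in $s\le0$.

Every state of $\Cu$ with depth at least $P$ is on a lane, by Lemma~\ref{lem:lane}. Suppose that $\Cu$ contains states on three lanes, each with depth at least $nP$, where $n\ge1$. Their nominal trajectories stay in $\Cs$ and reach $s=0$, so $T\ge nP$. They follow their lanes on $[-nP,0]$ and thus form a braid there with matrix $B^n$, where $B$ is the matrix of this triple.

At time $nP$, each of these trajectories still has $s\le0$, and the ball of radius $\delta(nP)$ about it lies in $\Cs$. Therefore $\delta(nP)<\nu/2$. The plane $s=-nP$ lies in $\Cs$. Apply Theorem~\ref{thm:tube} with $s_0=-nP$, $\Theta=nP$, and $R_0=\max_{j,s}\norm{\bc_j(s)}+\eta$, decreasing $\xi_0$ if needed. We obtain
\begin{equation*}
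\kappa_B\lambda^n\le6+64(R_0+1)(1+nP)^3/\xi^2 .
\end{equation*}
There are finitely many triples, so $n\log\lambda\le2\log(1/\xi)+3\log n+O(1)$. This first gives $n=O(\log(1/\xi))$. Substituting back gives $nP<D(\xi)-P$ for a suitable $C$. Taking $n=\lfloor D(\xi)/P\rfloor$ proves (c).
\end{proof}

\begin{remark}\label{rem:uniform}
The loss in (c) is the price of imposing \eqref{eq:uniform} on all of $\Cs$, including states whose backup trajectories leave the road. If \eqref{eq:uniform} is imposed only on the cores, then \eqref{eq:error} and $|d_s|\le\xi$ allow $\delta(\tau)=O(\xi(1+\tau))$. The same ball test then certifies the cores to a depth of order $1/\xi$. On these roads, localizing the bound increases the range exponentially, while sharpening a uniform bound cannot change its order.
\end{remark}

Localization does not remove every obstruction. When the obstacles themselves are braided, the stretching takes place among the certified trajectories.

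\begin{theorem}\label{thm:convex}
Consider any system \eqref{eq:sys} with $\Cb\subseteq\{s\ge0\}$. Let $p_1,p_2,p_3$ be $P$-periodic curves, $P\ge1$, that form a braid with hyperbolic matrix $B$ over $[0,P]$. Suppose that $(s,p_j(s))\notin\Cs$ for all $j$ and $s\le0$. Let $s_0=-nP$ with $n\ge1$, and let $f_{\rm cl}$ be $L$-Lipschitz, $L\ge1$, on the slab $s_0\le s\le s_0+1$. If $\{s_0\}\times\Gamma\subseteq\Cv$ for a standard loop $\Gamma$ of length $|\Gamma|$, then
\begin{equation}\label{eq:convex}
\kappa_B\lambda_B^n\le3+15L|\Gamma|/\xi .
\end{equation}
\end{theorem}
\begin{proof}
Let $x(t)$ and $x'(t)$ be nominal trajectories from the plane $s=s_0$ that start at most $\xi/(5L)$ apart. For $0\le t\le1/L$, set $\mu=Lt$ and $\tilde x=(1-\mu)x+\mu x'$. Then
\begin{align*}
\norm{\dot{\tilde x}-f_{\rm cl}(\tilde x)}
&\le L\big(1+2\mu(1-\mu)\big)\norm{x'-x}\\
&\le\tfrac32L\cdot e\cdot\tfrac{\xi}{5L}<\xi .
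\end{align*}
So an admissible disturbance carries the first trajectory onto the second, and $x'(\tau)\in\mathcal R(\tau,x(0))$ for $\tau\ge1$.

The nominal trajectories from $\Gamma$ stay in $\Cs$ and reach $s=0$. Hence $T\ge nP$, and Lemma~\ref{lem:stretch} applies to $\psi_t(\Gamma)$ on $[0,nP]$. Divide $\Gamma$ into $M=\lceil5L|\Gamma|/\xi\rceil$ arcs of length at most $\xi/(5L)$. At time $nP$, the image of each arc lies in the convex hull of the reachable set of its first point. This hull lies in $\Cs$, so its section at $s=0$ is convex and misses the three points $p_j(0)$. The image arc is therefore homotopic in the punctured plane, with its endpoints fixed, to a segment. A segment contributes at most three letters. Thus $\kappa_B\lambda_B^n\le3M$.
\end{proof}

\begin{remark}
If $g=0$ on the slab, as during a coasting phase, then \eqref{eq:convex} does not depend on the backup law. Theorem~\ref{thm:convex} shows that some point of the loop is eventually lost. It does not assert a loss of volume.
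\end{remark}

\section{Examples}

We now give explicit instances of Theorems~\ref{thm:main} and~\ref{thm:convex}.

\subsection{Double Integrator on a Braided Road}

Begin with the sinusoidal lanes $c_j(s)=\frac14\sin(s+\vartheta_j)$, with phases chosen so that the values $c_j(0)$ are distinct. The points $\bc_j$ rotate on a circle, so Assumption~\ref{as:road} holds with $P=2\pi$. Each pair of lanes crosses at intervals of $\pi$. The six crossings of a triple therefore alternate between $S_1$ and $S_2$, and its matrix is $(S_1S_2)^3=-I$, which is not hyperbolic.

Now replace each crossing by three crossings. If lanes $i$ and $j$ meet at $s_*$, change $c_i$ so that $c_i-c_j$ is multiplied by $\beta((s-s_*)/\epsilon)$. Here $\beta:\R\to[-1,1]$ is smooth, equals one outside $[-1,1]$, and has exactly two zeros, both simple, at $\pm\frac12$. For small $\epsilon$ no other crossing is affected. Do this periodically, and then multiply all lanes by a small constant to restore $|c_j''|\le\frac12$.

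Every triple now has matrix $(S_2^3S_1^3)^3$ or $(S_1^3S_2^3)^3$. Since $S_2^3S_1^3$ has trace $-7$, we have $\lambda=\varphi^{12}$, where $\varphi$ is the golden ratio. For every $N\ge3$, Theorem~\ref{thm:main} thus leaves at most two certified lanes beyond depth
\begin{equation*}
D(\xi)=\Big(\frac{\pi}{3\log\varphi}+o(1)\Big)\log\frac1\xi,\qquad \frac{\pi}{3\log\varphi}\approx2.18 .
\end{equation*}
The next estimate shows that the braiding is responsible for this limit. Let $\sat$ denote saturation to $[-1,1]$.

\begin{lemma}\label{lem:sat}
For $\dot z=(v,-\sat y)$, an additive disturbance of norm at most $\xi$ changes the state at time $\tau$ by at most $C\xi(1+\tau)^2$, uniformly over initial states.
\end{lemma}
\begin{proof}
The quantity $A=(v^2+2\int_0^y\sat)^{1/2}$ is conserved by the nominal flow, and $\norm{\nabla A}\le1$ and $\norm{\dot z}\le A$. For $A\le1$ the flow is a rotation. For $A>1$ the period is
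\begin{equation*}
\Pi(A)=4\big(\arcsin(1/A)+\sqrt{A^2-1}\big),
\end{equation*}
so $4A\le\Pi\le2\pi A$ and $0\le\Pi'\le4$. The variational equation is $\ddot\zeta=-q\zeta$, where $q$ is the indicator of $|y|<1$ and $\int_0^\Pi q\le2\pi/A$.

For $t\le\Pi$, let $m(t)=\max_{[0,t]}|\dot\zeta|$. Then $|\zeta(t)|\le|\zeta(0)|+t\,m(t)$ and
\begin{equation*}
m(t)\le|\dot\zeta(0)|+2\pi|\zeta(0)|+\Pi\int_0^tq\,m .
\end{equation*}
Since $\Pi\int_0^\Pi q\le4\pi^2$, Gronwall's inequality gives $\norm{D\psi_t}\le C(1+t)$. For $\tau=k\Pi+t$, differentiate the identity $\psi_\tau(z)=\psi_{\tau-k\Pi(A(z))}(z)$. The additional term has norm at most $4kA\le\tau$. Thus $\psi_\tau$ is Lipschitz with constant $O(1+\tau)$.

Along a disturbed solution $z(t)$, the curve $t\mapsto\psi_{\tau-t}(z(t))$ joins the nominal and disturbed endpoints. Its speed is $O(\xi(1+\tau))$, which proves the claim.
\end{proof}

On the original sinusoidal road, the law $u_{\rm b}=-\sat y$ keeps $\norm{e_j}$ constant along nominal trajectories from the cores. By Lemma~\ref{lem:sat}, it admits the uniform bound $\delta(\tau)=O(\xi(1+\tau)^2)$. Hence $\Ci$ contains all $N$ cores to a depth of order $\xi^{-1/2}$. Tripling the crossings reduces the best possible range from at least this order to $\Theta(\log(1/\xi))$.

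On the braided road, the law $u_{\rm b}=c_j''(s)-\frac12\sat(2e_{j,1})$ makes $2e_j$ obey the system of Lemma~\ref{lem:sat} with an $O(\xi)$ disturbance. It therefore certifies core $j$ to a depth of order $\xi^{-1/2}$. Suppose that the sets $\Ci$ of several backup laws are united, in the manner of \cite{safespace}. For small $\xi$, covering all cores to depth $D(\xi)$ then needs at least $N/2$ laws, by Theorem~\ref{thm:main}(c), and $N$ laws suffice.

\subsection{Planar Robot Among Moving Obstacles}

Let $s$ be time and $\dot z=u+d_z$, with $u\in[-3,3]^2$ and $\xi<1/30$. Two discs of radius $0.1$ are fixed at $(\pm1,0)$. A third follows the figure eight $(2\sin s,\sin2s)$. Their centers $p_j(s)$ stay more than $0.6$ apart. Set $h=\min_j\norm{z-p_j(s)}-0.1$ and $h_{\rm b}=\min\{h,s\}$.

Consider the law that equals $p_j'(s)+z-p_j(s)$ within distance $0.2$ of $p_j(s)$ and is cut off smoothly to zero at distance $0.3$. While $\norm{z-p_j}\in[0.1,0.2]$, this distance increases at a rate of at least $0.1-3\xi>0$. So $\Cs$ is robustly invariant, and $\Cd$ contains every safe state of depth at most $T/2$. The set $\{h\ge0.1\}$ is also invariant. With the Gronwall bound, $\Ci$ therefore contains its states to a depth of order $\log(1/\xi)$.

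Over one period the obstacles have the matrix
\begin{equation*}
B=S_1^{-2}S_2^2=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},
\end{equation*}
with $\lambda_B=3+2\sqrt2$ and $\kappa_B=\sqrt2$. At $s=-2\pi n$, the unit circle centered at $(-\frac12,0)$ is standard, and $h\ge0.4$ on it. By Theorem~\ref{thm:convex}, a convex tube method can certify this whole circle only if
\begin{equation*}
\sqrt2\,(3+2\sqrt2)^n\le3+30\pi L/\xi .
\end{equation*}
For fixed $L$, the logarithmic order of the Gronwall range is again the best possible. With $\xi=0.01$, ten periods require $L>6000$ and twenty require $L>3\times10^{11}$.

\section{Conclusions}

We proved that the logarithmic range of disturbance-robust backup CBFs can be forced by the constraints alone. For a double integrator on a braided road, no locally Lipschitz state feedback and no uniform bound extends the range on three or more lanes by more than a constant factor. For state-dependent convex tubes, certifying a loop among hyperbolically braided obstacles requires exponentially large gain. We have not determined the best leading constant in the range, and the lower bounds do not cover backup laws with memory or disturbances with a rate bound.

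\end{document}
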